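\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A dichotomy for stationary processes with given autocorrelations and marginal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of deciding whether a stationary process exists with a given marginal distribution and given autocorrelations at lags $1,\ldots,d$ is classified for every marginal of finite positive variance.
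For scale mixtures of arcsine laws, positive semidefiniteness is known to be the only condition.
For every other marginal, the problem is shown to be NP-hard, even at inverse polynomial accuracy.
For every rational marginal on a finite state space, it is PSPACE-complete.
Consequently, the autocorrelations of higher-order minimum information Markov chains cannot be computed in time polynomial in the order unless $\mathrm{P}=\mathrm{PSPACE}$.
The main tool is a locking of the first and third harmonics of extremal periodic processes.
\end{abstract}

\section{Introduction}

A time series is often specified by a marginal distribution $r$ and autocorrelations $\rho_1,\ldots,\rho_d$.
If $r$ is Gaussian, such a process exists exactly when a Toeplitz matrix is positive semidefinite, and it is found by linear algebra.
For other marginals many constructions are available, such as transformed Gaussian processes \cite{CN,Jia}, but in general they miss some attainable correlations; see \cite{GH} for the case of random vectors.

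Sei \cite{Sei} constructed Markov chains of any order $d$ on a finite set with a prescribed marginal and a prescribed dependence function.
His autoregressive examples, extended to order $d$, reach every interior point of the set of attainable autocorrelations (Section~\ref{section:markov}).
The price is an algorithm whose cost is exponential in $d$, and he points out this curse of dimensionality.
For Gaussian marginals the same model is the ordinary autoregression \cite{SS}.
This raises two questions.
Is the cost a defect of the method or a property of the problem?
Which marginals behave like the Gaussian?

We answer both.
If $r$ is a scale mixture of arcsine laws, a classical construction attains every positive semidefinite sequence.
We prove that for \emph{every} other fixed $r$ of finite variance, attainability is NP-hard (Theorem~\ref{theorem:dichotomy}).
No smoothness, tail or computability condition is imposed, so the result covers the Poisson, exponential and log-normal laws, and also arbitrarily small skewed perturbations of the Gaussian.
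For finite state spaces we determine the exact complexity, which is PSPACE-complete (Theorem~\ref{theorem:finite}).

The question for binary processes goes back to McMillan \cite{McMillan}, and its analogue for point processes is the realizability problem \cite{KLS}.
The closest hardness results concern binary random vectors without stationarity, that is, membership in the correlation polytope and the cut cone \cite{Pitowsky,AD,Caprara}.
Those reductions treat each pair of coordinates separately and rely on the variables being binary.
Here only one number per lag is available, and $r$ may have a smooth positive density.
Translation-invariant problems are also known to be hard when the alphabet and the interaction can be designed \cite{GI}, which is not possible here.
Our main task is therefore to extract a discrete variable from an arbitrary marginal by using second moments alone.

Section~\ref{section:preliminaries} collects definitions and known tools.
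The two theorems are proved in Section~\ref{section:main} and applied to Markov chains in Section~\ref{section:markov}.
Section~\ref{section:discussion} lists remaining problems.
Three lemmas are proved in the Appendix.

\section{Attainable autocorrelations} \label{section:preliminaries}

Let $r$ be a probability distribution on $\R$ with finite positive variance.
Stationary always means strictly stationary, and $\Z_q=\Z/q\Z$.

\begin{definition}[attainable set]
The set $\C_d(r)$ consists of the vectors $\rho=(\rho_1,\ldots,\rho_d)$, $\rho_k=\operatorname{Corr}(x_0,x_k)$, of all stationary processes $(x_t)_{t\in\Z}$ with $x_0\sim r$.
We put $\rho_0=1$ and
\[
 h_r(\alpha)=\max_{\rho\in\C_d(r)}\alpha\cdot\rho,\quad \alpha\in\R^d.
\]
The \emph{attainability problem for $r$} is to decide, given $d$ and $\rho\in\mathbb{Q}^d$, whether $\rho\in\C_d(r)$.
\end{definition}

The marginal is fixed and is not part of the input.
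Hardness refers to polynomial-time Turing reductions.

\begin{lemma} \label{lemma:body}
The set $\C_d(r)\subset[-1,1]^d$ is compact and convex, and contains the ball of radius $c/\sqrt d$ about $0$, where $c=c(r)>0$.
Each interior point is attained by a mixing process.
\end{lemma}

\begin{proof}
Convexity follows by taking mixtures, and compactness from tightness and uniform integrability.
Divide $\Z$ into blocks of length $2k$ with a uniform random offset, and pair the sites at distance $k$ in each block.
Give the pairs independent copies of a coupling of $r$ with itself having correlation $\varrho$.
Then $\rho$ is $\varrho/2$ times the $k$-th unit vector.
Both $\varrho=1$ and some $\varrho<0$ are possible, which gives the ball.

Next, cut each bond of $\Z$ independently with probability $p$, and fill the pieces with independent copies of a given process.
The result is mixing, and $\rho_k$ is multiplied by $(1-p)^k$.
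Every interior point arises in this way for small $p$.
\end{proof}

Requiring ergodicity would therefore affect only boundary points.

\begin{definition}[arcsine mixture]
We call $r$ an \emph{arcsine mixture} if, after centering, it is the law of $R\cos U$, where $R\geq0$ and $U$ is uniform on $[0,2\pi)$ and independent of $R$.
Equivalently, the centered law is that of one coordinate of a rotation-invariant distribution on $\R^2$.
\end{definition}

\begin{example}
The uniform law on $[-1,1]$ is an arcsine mixture, being the law of a coordinate of a uniform point on the sphere.
Hence so is every symmetric unimodal law.
A law that is not symmetric about its mean, or that has an atom away from its mean, is not an arcsine mixture.
\end{example}

The next lemma is the classical random-frequency construction; see e.g.\ \cite{Kay}.

\begin{lemma} \label{lemma:easy}
If $r$ is an arcsine mixture, then $\rho\in\C_d(r)$ if and only if $(\rho_{|s-t|})_{s,t=0}^d$ is positive semidefinite.
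\end{lemma}

\begin{proof}
Necessity is clear.
Conversely, the Carath\'eodory--Toeplitz theorem gives a random variable $\Omega$ with $\rho_k=\E\cos k\Omega$ for $k\leq d$.
Take it independent of $(R,U)$ and let $x_t=R\cos(t\Omega+U)$.
\end{proof}

For a finite set $T$, an \emph{$r$-array} on $T$ is a random element $X$ of $\R^T$ such that $X(t)\sim r$ when $t$ is uniform on $T$ and independent of $X$.
For a quadratic form $Q$ on $\R^T$, let $\mu(Q)$ be the minimum of $\E Q(X)$ over all $r$-arrays.
It is attained, again by tightness and uniform integrability.
Norms of real or complex functions on $T$ are normalized as $\|X\|^2=|T|^{-1}\sum_t|X(t)|^2$.

\begin{lemma} \label{lemma:array}
Let $r$ have mean $0$ and variance $1$.
If $Q(X)=\sum_{s,t=0}^dQ_{st}X(s)X(t)$ is invariant under the shifts of $\Z_{d+1}$, then
\[
 \mu(Q)=\min_{\rho\in\C_d(r)}\sum_{s,t=0}^dQ_{st}\rho_{|s-t|}.
\]
\end{lemma}

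\begin{proof}
A window $(x_0,\ldots,x_d)$ of a stationary process with marginal $r$ is an $r$-array.
Conversely, the periodic extension of an $r$-array, shifted uniformly at random, is such a process and has the same value of $\E Q$.
\end{proof}

We use two general results from the literature.

\begin{lemma}[\cite{GLS,Liu}] \label{lemma:oracle}
Let $K\subset[-1,1]^d$ be compact and convex and contain the ball of radius $c/\sqrt d$ about $0$, for a fixed $c>0$.
\begin{enumerate}
\item[(a)] The minimum over $K$ of a convex function, evaluable in polynomial time, can be computed to $b$ bits in time polynomial in $b$ and the input size, given either a membership oracle for $K$ or an oracle evaluating its support function to any requested number of bits \cite[Theorems 4.3.13 and 4.4.4]{GLS}.
\item[(b)] The support function at a unit vector can be computed within $\varepsilon$ in time polynomial in $d/\varepsilon$, given a membership oracle that is correct at distance at least $1/\mathrm{poly}(d/\varepsilon)$ from the boundary of $K$ (\cite[Proposition 2.8]{Liu}; see also \cite[Theorem 5]{Gharibian}).
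\end{enumerate}
\end{lemma}

\begin{lemma}[{\L}ojasiewicz inequality] \label{lemma:Loj}
Let $f,g:\R^a\to[0,\infty)$ be continuous, semialgebraic and positively homogeneous of degree $2$, with $f^{-1}(0)\subset g^{-1}(0)$.
Then there are $C>0$ and $\theta\in(0,1]$ such that
$\E g(\xi)\leq C(\E f(\xi))^\theta(\E|\xi|^2)^{1-\theta}$ for every square integrable random vector $\xi$.
\end{lemma}

\begin{proof}
On the unit sphere $g\leq Cf^\theta$ by \cite[Corollary 2.6.7]{BCR}.
Use homogeneity and H\"older's inequality.
\end{proof}

Both reductions start from satisfiability.
Take one finite block of Boolean variables for each integer.
A \emph{periodic formula} is a sequence $(C_i)_{i\in\Z}$ of three-literal clauses, in which $C_0,\ldots,C_{M-1}$ use blocks $0$ and $1$, and $C_{i+M}$ is $C_i$ shifted by one block.
Deciding its satisfiability from $C_0,\ldots,C_{M-1}$ is PSPACE-complete (\cite{Orlin}; see also \cite[Chapter 19]{Papadimitriou}).
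We call the formula \emph{ordinary} if $C_0,\ldots,C_{M-1}$ use only block $0$; this case is 3SAT.

\begin{lemma} \label{lemma:code}
Fix an integer $m\geq1$.
From a periodic formula one can compute, in polynomial time, polynomially bounded positive integers $n\in6\Z$, $\Delta\geq m$ and $L=4n\Delta$, and sets $A_j\subset\Z\cap[jL-\Delta,jL+\Delta]$ for $1\leq j<n$, with the following properties.
\begin{enumerate}
\item[(a)] If some integer sequence $(P_i)_{i\in\Z}$ satisfies $P_{i+j}-P_i\in A_j$ for all $i$ and $1\leq j<n$, then the formula is satisfiable.
\item[(b)] If the formula is satisfiable, there is a sequence with periodic gaps such that $P_{i+j}-P_i+e\in A_j$ for all such $i,j$ and all integers $|e|\leq m$. For an ordinary formula one can take $P_{i+n}=P_i+nL$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{appendix:code}.
It uses sets with distinct sums, as in the embedding of graphs into circulant graphs in \cite{CGV}.
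We write $I_j=[j(L-\Delta),j(L+\Delta)]$.
Then $A_j\subset I_j$, and the intervals $I_1,\ldots,I_n$ are more than $m$ apart from each other.

\section{Main results} \label{section:main}

\subsection{General marginal distributions}

\begin{theorem} \label{theorem:dichotomy}
Let $r$ have finite positive variance.
If $r$ is an arcsine mixture, its attainability problem is solvable in polynomial time.
Otherwise there is a constant $C=C(r)$ such that the following are NP-hard:
\begin{enumerate}
\item[(i)] computing $h_r(\alpha)$ within $1$ for $\alpha\in\Z^d$ with $|\alpha_k|\leq d^C$;
\item[(ii)] the attainability problem, even if a correct answer is required only for $\rho$ at distance at least $d^{-C}$ from the boundary of $\C_d(r)$.
\end{enumerate}
\end{theorem}

The first assertion follows from Lemma~\ref{lemma:easy}.
In the rest of this subsection, $r$ has mean $0$ and variance $1$ and is not an arcsine mixture.
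Constants $C$ depend only on $r$.

The proof has three ingredients.
The first is a hard problem for sequences whose values lie on three rays.
Let $\omega=e^{2\pi\im/3}$ and $\mathcal{R}=\{a\omega^k\mid a\geq0,\ k\in\Z_3\}$.

\begin{lemma} \label{lemma:rays}
From an ordinary formula one can compute, in polynomial time, polynomially bounded integers $N\equiv1\pmod 6$ and $\Lambda\geq1$, and a shift-invariant Hermitian form $J$ on $\mathbb{C}^{\Z_N}$ with $|J(y)|\leq\Lambda\|y\|^2$, such that:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, $J(u)=0$ for some $u\in\{1,\omega,\omega^2\}^{\Z_N}$;
\item[(b)] otherwise, $J(y)\geq\|y\|^2$ for all $y\in\mathcal{R}^{\Z_N}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{appendix:rays}.

The second ingredient is the only place where the hypothesis on $r$ enters.
Let $q\geq8$ be a power of two.
For $F\in\R^{\Z_q}$ and $l\in\Z_q$, put $c_l=c_l(F)=q^{-1}\sum_sF(s)e^{-2\pi\im ls/q}$.
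For a positive integer $\lambda$, define
\begin{align}
 Q_1(F)=\sum_{l\text{ odd},\ l\neq\pm1}|c_l|^2+\lambda|c_0|^2+2\lambda\sum_{l\text{ even},\ l\neq0}|c_l|^2.
 \label{eq:Q1}
\end{align}
This form measures how far $F$ is from a sinusoid.
For $z\in\mathbb{C}$, define the segment
\[
 K(z)=\{-a(z/|z|)^3\mid 0\leq a\leq|z|\},\qquad K(0)=\{0\}.
\]

\begin{lemma}[phase locking] \label{lemma:lock}
There are $\lambda$, $\gamma>0$, $q_0$ and $C$, depending only on $r$, such that for every power of two $q\geq q_0$:
\begin{enumerate}
\item[(a)] every $r$-array $F$ on $\Z_q$ satisfies
\[
 \E\dist(c_3,K(c_1))^2\leq C\bigl(\E Q_1(F)-\mu(Q_1)+1/q\bigr)^{1/2};
\]
\item[(b)] some $r$-array minimizing $\E Q_1$ satisfies $\E|c_3|^2\geq\gamma$.
\end{enumerate}
\end{lemma}

In words, an optimal array has a third harmonic, and its phase relative to the first harmonic is that of a square wave, whatever $r$ is.
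The proof is in Appendix~\ref{appendix:lock}.

The third ingredient converts phase locking into three rays.
For $(z_j,y_j)_{j\in\Z_3}\in\mathbb{C}^6$, put
\[
 Z=\frac13\sum_jz_j,\qquad Y=\frac13\sum_j\omega^{-j}y_j,\qquad
 D=\frac13\sum_j|y_j-\omega^jY|^2=\frac13\sum_j|y_j|^2-|Y|^2.
\]
Let $\zeta=e^{2\pi\im/9}$.
A \emph{move} consists of an ordering $(a,b,a')$ of $\Z_3$ and residues $n_j\in\Z_9$ with $n_j\equiv j\pmod3$.
For $e\in\{a,a'\}$ it defines
\begin{align}
 Z_e=\tfrac13\bigl(\zeta^{-n_b}z_b+2\cos40^\circ\,\zeta^{-n_e}z_e\bigr),\qquad
 Y_e=\tfrac13\bigl(\omega^{-b}y_b+2\omega^{-e}y_e\bigr).
 \label{eq:move}
\end{align}
The \emph{gain} of the move is $(|Z_a|^2+|Z_{a'}|^2)/2-|Z|^2$.
Let $G$ be the maximum of $0$ and the gains of all moves.
Finally, put $K_3(z)=\bigcup_{k\in\Z_3}\omega^kK(2z)$.

\begin{lemma} \label{lemma:triple}
If $y_j\in K(z_j)$ for all $j$ and $D=G=0$, then $Y\in K_3(Z)$.
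\end{lemma}

\begin{proof}
We may assume $Y=-|Y|e^{3\im\phi}\neq0$.
Since $y_j=\omega^jY\in K(z_j)$, we have $z_j=R_je^{\im\phi}\zeta^{n_j}$ with $R_j\geq|Y|$ and $n_j\equiv j\pmod 3$.
The angle between any two of the $z_j$ is $40^\circ$, $80^\circ$ or $160^\circ$, and the three angles cannot all be $40^\circ$.
Order the indices so that the angle between $z_a$ and $z_{a'}$ is at least $80^\circ$.
Put $W=\sum_jR_j^2+2\cos40^\circ R_b(R_a+R_{a'})$.
For the move with these data,
\[
 \tfrac92(|Z_a|^2+|Z_{a'}|^2)=W+\cos80^\circ(R_a^2+R_{a'}^2),\qquad
 9|Z|^2\leq W+2\cos80^\circ R_aR_{a'}.
\]
The inequality is strict unless $z_a$ and $z_{a'}$ lie at $40^\circ$ on opposite sides of $z_b$.
Since $G=0$, they do, and $R_a=R_{a'}$.
Thus $Z$ is a positive multiple of $z_b$, and $|Z|=(R_b+2\cos40^\circ R_a)/3\geq|Y|/2$.
It follows that $\omega^bY=y_b\in K(2Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:dichotomy}]
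Take an ordinary formula and $N,\Lambda,J$ from Lemma~\ref{lemma:rays}.
Fix an integer $\beta\geq2/\gamma$.
Let $1/\varepsilon$ be a power of two, to be chosen polynomially large in $\Lambda$, and let $q=\varepsilon^{-2}\geq q_0$.

Regard an element of $\R^{\Z_q\times\Z_3}$ as a triple $(F_j)_{j\in\Z_3}$, and put $z_j=c_1(F_j)$ and $y_j=c_3(F_j)$.
Define
\[
 Q_2=\frac13\sum_jQ_1(F_j)+D-\varepsilon\bigl(\beta|Y|^2+|Z|^2\bigr).
\]
An element of $\R^{\Z_q\times\Z_3\times\Z_N}$ is a sequence of triples indexed by $t\in\Z_N$, with values $Q_2(t)$, $Z(t)$ and $Y(t)$.
Put $Z_*=N^{-1}\sum_tZ(t)$ and
\[
 Q_3=\frac1N\sum_t\bigl(Q_2(t)+|Z(t)-Z_*|^2\bigr)+\varepsilon^2J(Y(\cdot)).
\]
These are real quadratic forms, invariant under shifts in each coordinate.
We claim that
\begin{align}
 \mu(Q_3)\leq\mu(Q_2)\ \text{ if the formula is satisfiable},\qquad
 \mu(Q_3)>\mu(Q_2)+\frac{\varepsilon^2}{2\beta}\ \text{ otherwise}.
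 \label{eq:gap}
\end{align}

Suppose that the formula is satisfiable, and write $u_t=\omega^{k_t}$ for the vector in Lemma~\ref{lemma:rays}(a).
Take an $r$-array $(F_j)$ minimizing $\E Q_2$ and use the triple $(F_{j+k_t})_j$ at time $t$.
Then $Q_2(t)$ and $Z(t)$ do not depend on $t$, and $Y(t)=u_tY$.
Hence $\E Q_3=\mu(Q_2)$.

Now suppose that the formula is unsatisfiable and that some $r$-array has $\E Q_3\leq\mu(Q_2)+\varepsilon^2/(2\beta)$.
From now on, expectations include an average over $t$ and, where appropriate, over $j$.
The triple at a uniform time is an $r$-array, and so is a uniformly chosen member of it.
In particular $\E Q_2\geq\mu(Q_2)$ and $\E Q_1\geq\mu(Q_1)$, and Parseval's identity gives $\E|Y|^2\leq1/2$ and $\E|Z|^2\leq1/2$.
Therefore
\begin{align}
 \E J(Y(\cdot))\leq\frac1{2\beta},\qquad
 \bigl(\E Q_2-\mu(Q_2)\bigr)+\E|Z-Z_*|^2\leq\Lambda\varepsilon^2.
 \label{eq:near}
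\end{align}
We show that the hypotheses of Lemma~\ref{lemma:triple} nearly hold.

By rotating $F$ through an angle $\vartheta$ we mean shifting its argument by the integer nearest to $q\vartheta/2\pi$.
This preserves $Q_1$ and, for $l=1,3$, multiplies $c_l$ by $e^{\im l\vartheta}$ up to an error $O(\|F\|/q)$.
Rotate the minimizer of Lemma~\ref{lemma:lock}(b) through $2\pi j/9$ for $j=-1,0,1$.
The resulting triple shows that $\mu(Q_2)\leq\mu(Q_1)-2\varepsilon+C\varepsilon^2$.
Together with (\ref{eq:near}), this gives
\[
 0\leq\bigl(\E Q_1-\mu(Q_1)\bigr)+\E D\leq\varepsilon\bigl(\beta\,\E|Y|^2-1\bigr)
\]
once $\Lambda\varepsilon$ is small enough.
Using Lemma~\ref{lemma:lock}(a), we obtain
\begin{align}
 \E|Y|^2\geq1/\beta,\qquad \E D\leq C\varepsilon,\qquad \E\dist(y_j,K(z_j))^2\leq C\sqrt\varepsilon.
 \label{eq:three}
\end{align}

Each move can be carried out on a triple.
Choose $e\in\{a,a'\}$ by a fair coin.
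Put $F_b$ rotated through $-2\pi n_b/9$ in position $0$, and $F_e$ rotated through $2\pi(\pm1-n_e)/9$ in positions $\pm1$.
Each $F_j$ is used once on average, so the $r$-array property and the mean of $\sum_j(Q_1(F_j)+|y_j|^2)$ are preserved.
Up to rounding, the new values of $Z$ and $Y$ are those in (\ref{eq:move}).
Since $(Y_a+Y_{a'})/2=Y$, we have $(|Y_a|^2+|Y_{a'}|^2)/2\geq|Y|^2$.
Applying the best move whenever $G>0$ therefore gives $\mu(Q_2)\leq\E Q_2-\varepsilon\E G+C/q$.
By (\ref{eq:near}),
\begin{align}
 \E G\leq C\Lambda\varepsilon.
 \label{eq:gain}
\end{align}

Consider the following functions of $((z_j,y_j)_j,Z_*)\in\mathbb{C}^7$:
\[
 f=\sum_j\dist(y_j,K(z_j))^2+D+G+|Z-Z_*|^2,\qquad g=\dist(Y,K_3(Z_*))^2.
\]
They are semialgebraic and homogeneous of degree $2$.
They are continuous because $K(z)$ is continuous in the Hausdorff metric.
By Lemma~\ref{lemma:triple}, $f=0$ implies $g=0$.
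Lemma~\ref{lemma:Loj} and (\ref{eq:near})--(\ref{eq:gain}) give $\E g\leq C(\Lambda\sqrt\varepsilon)^\theta$, where $\theta>0$ is an absolute constant.

Let $Y'(t)$ be a nearest point to $Y(t)$ in $K_3(Z_*)$, so that $|Y'(t)|\leq2|Y(t)|$.
Since $Z_*$ does not depend on $t$, the sequence $Y'$ is a scalar multiple of an element of $\mathcal{R}^{\Z_N}$.
Hence $J(Y')\geq\|Y'\|^2$.
The form $J-\|\cdot\|^2$ has norm at most $2\Lambda$, so the Cauchy--Schwarz inequality yields
\[
 \E J(Y(\cdot))\geq\E|Y|^2-C\Lambda(\E g)^{1/2}\geq\frac1\beta-C\Lambda(\Lambda\sqrt\varepsilon)^{\theta/2}.
\]
If $1/\varepsilon$ is a sufficiently large polynomial in $\Lambda$, this contradicts (\ref{eq:near}).
Thus (\ref{eq:gap}) holds.

The integers $q$, $3$ and $N$ are pairwise coprime, so $\Z_q\times\Z_3\times\Z_N\cong\Z_{d+1}$ with $d+1=3qN$.
By Lemma~\ref{lemma:array}, $\mu(Q_3)=\alpha_0-h_r(\alpha)$, where $\alpha_0$ and $\alpha\in\R^d$ are polynomially bounded in $d$ and are efficiently computable to any precision.
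The same holds for $\mu(Q_2)$, which is the value of $\mu(Q_3)$ when $J$ is replaced by $0$.
The gap in (\ref{eq:gap}) is $1/(2\beta q)$.
Multiplying the coefficients by a polynomial factor and rounding them to integers proves (i).
Assertion (ii) follows from (i) by Lemmas~\ref{lemma:body} and~\ref{lemma:oracle}(b).
\end{proof}

The reduction uses only finitely many integer constants depending on $r$.
This is why $r$ need not be computable.

\subsection{Finite state spaces}

The processes in the preceding proof have polynomial periods.
On a finite state space, exponentially long periods can also be controlled.

\begin{theorem} \label{theorem:finite}
Let $r$ have support $\mathcal{X}\subset\mathbb{Q}$ of size $2\leq m<\infty$ and rational probabilities.
Then the attainability problem for $r$ is PSPACE-complete.
Computing $h_r(\alpha)$ to $b$ bits, for rational $\alpha$ and $b$ given in unary, is PSPACE-hard.
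\end{theorem}

\begin{proof}
We start with the upper bound.
A stationary law of $(x_0,\ldots,x_d)$ is a circulation of mass one on the de Bruijn graph with vertex set $\mathcal{X}^d$, and is thus a mixture of uniform laws on cycles (see \cite{GKLS}).
Hence the vectors consisting of the marginal and of $\E x_0x_k$, $1\leq k\leq d$, form a polytope whose vertices are averages over cycles of length at most $m^d$.
A nondeterministic machine can guess $m+d+1$ such closed walks step by step, storing only endpoints and running sums, and then solve a linear program for the weights.
The theorems of Carath\'eodory and Savitch show that the problem is in PSPACE.
The vertices have polynomial encoding length, and $\C_d(r)$ is an affine image of a rational section of this polytope.
Thus $\C_d(r)$ is defined by linear inequalities each of polynomial encoding length \cite[Lemma 6.2.4]{GLS}.

For the lower bound, call a strictly monotone sequence of at least two states a \emph{ladder}.
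If its increments are $\eta_1,\ldots,\eta_l$, define its energy $e=\sum_i\eta_i^2$, its height $v=|\sum_i\eta_i|$ and its profile $\pi_s=e^{-1}\sum_i\eta_i\eta_{i+s}$ for $s\geq1$.
There are finitely many ladders.
Fix one whose profile $\pi^*$ is lexicographically largest, and let $e_*$ be its energy.
Every ladder with this profile satisfies $v^2=\chi e$, where $\chi=1+2\sum_s\pi_s^*$.

Take a periodic formula, apply Lemma~\ref{lemma:code}, and let $d=(n-1)(L+\Delta)+1$.
For a stationary process with marginal $r$, put $\eta_t=x_t-x_{t-1}$ and $\Gamma_s=\E\eta_0\eta_s$.
For $0\leq s<d$ these are rational affine functions of $\rho$.
Let $r_*$ be the smallest probability of a state.
We claim that the formula is satisfiable if and only if some $\rho\in\C_d(r)$ satisfies
\begin{align}
 &\Gamma_s=\pi_s^*\Gamma_0\qquad(1\leq s<d,\ s\notin A_1\cup\cdots\cup A_{n-1}), \label{eq:F1}\\
 &\sum_{s\in A_1}\Gamma_s=-\chi\Gamma_0,\qquad \Gamma_0\geq\frac{r_*e_*}{L+\Delta}. \label{eq:F2}
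\end{align}

Suppose that the formula is satisfiable, and take $(P_i)$ from Lemma~\ref{lemma:code}(b).
Let a path traverse the fixed ladder alternately forwards and backwards, with the first increment of the $i$-th traversal at time $P_i$, and stay constant in between.
This path is periodic, and a uniform shift makes it stationary.
Increments in traversals $i$ and $i+j$ are separated by a lag in $A_j$ if $1\leq j<n$, and by at least $d$ if $j\geq n$.
Reversal preserves the profile, and consecutive traversals contribute $-v^2$ in total.
This gives (\ref{eq:F1}), the equality in (\ref{eq:F2}), and $\Gamma_0\geq e_*/(L+\Delta)$.
Use this process with probability $r_*$, and otherwise a constant path whose law makes the overall marginal equal to $r$.
All the conditions then hold.

Conversely, suppose that a stationary process satisfies (\ref{eq:F1}) and (\ref{eq:F2}).
A \emph{burst} is a maximal interval of times on which $\eta_t$ is nonzero and of one sign; it traces a ladder.
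For a function $\varphi$ of a burst, let $\langle\varphi\rangle$ be the expectation of its value at the burst starting at time $0$, taken to be $0$ if there is none.
Stationarity gives
\[
 \Gamma_0=\langle e\rangle,\qquad
 \Gamma_s=\langle e\pi_s\rangle+\E[\eta_0\eta_s;\ 0\text{ and }s\text{ lie in different bursts}].
\]
We prove by induction on $1\leq s<L-\Delta$ that, almost surely, every burst has $\pi_s=\pi_s^*$ and times in different bursts are more than $s$ apart.

For $s=1$, we have $\pi_1\leq\pi_1^*$, and adjacent times in different bursts carry opposite signs.
So (\ref{eq:F1}) forces both assertions.
It also follows that consecutive bursts have opposite signs, since otherwise their concatenation would be a ladder with $\pi_1>\pi_1^*$.
For larger $s$, the induction hypothesis and the lexicographic choice give $\pi_s\leq\pi_s^*$.
Two different bursts containing $0$ and $s$ must be consecutive, so that $\eta_0\eta_s<0$.
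Again (\ref{eq:F1}) forces both assertions.

Thus all bursts have profile $\pi^*$ and are at least $L-\Delta$ apart.
By recurrence, a path with one burst almost surely has infinitely many in both directions.
Let $v_+$ be the height of the next burst; stationarity gives $\langle v_+^2\rangle=\langle v^2\rangle$.
Since $L+\Delta<2(L-\Delta)$, only consecutive bursts contribute at lags in $A_1$.
Hence
\[
 \chi\Gamma_0=-\sum_{s\in A_1}\Gamma_s\leq\langle vv_+\rangle\leq\langle v^2\rangle=\chi\Gamma_0.
\]
Equality in the first inequality means that all lags between times in consecutive bursts lie in $A_1$.
Lags between bursts $j$ apart then lie in $I_j$.
For $j<n$ and $s\in I_j\setminus A_j$, every nonzero product $\eta_0\eta_s$ therefore has sign $(-1)^j$, while $\Gamma_s=0$ by (\ref{eq:F1}).
So this lag almost surely does not occur.
Since $\Gamma_0>0$, there is a path whose bursts start at times $P_i$ as in Lemma~\ref{lemma:code}(a).
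The claim follows.

Finally, minimize over $\C_d(r)$ the sum of the absolute violations of (\ref{eq:F1}) and (\ref{eq:F2}).
This is a linear program in polynomially many variables whose constraints each have polynomial encoding length.
Its value is therefore $0$ or at least $2^{-\mathrm{poly}(d)}$.
By Lemma~\ref{lemma:oracle}(a), an oracle for either problem in the theorem distinguishes the two cases.
\end{proof}

\section{Minimum information Markov chains} \label{section:markov}

Let $r$ be as in Theorem~\ref{theorem:finite}, with variance $\sigma^2$.
By \cite[Theorem 2]{Sei}, for each $\alpha\in\R^d$ there is a Markov kernel
\[
 w_\alpha(x_{d+1}|x_{1:d})=\exp\Bigl(\sum_{k=1}^d\alpha_kx_{d+1}x_{d+1-k}+\kappa(x_{2:(d+1)})-\kappa(x_{1:d})-\delta(x_{d+1})\Bigr)
\]
whose stationary marginal is $r$.
Denote its autocorrelation vector by $\rho(\alpha)$.
For binomial $r$ and $d=1,2$, these are the integer-valued autoregressive models of \cite{Sei}.

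\begin{lemma} \label{lemma:markov}
Every interior point of $\C_d(r)$ equals $\rho(\alpha)$ for some $\alpha$. Moreover,
\[
 h_r(\alpha)-\sigma^{-2}\log m\leq\alpha\cdot\rho(\alpha)\leq h_r(\alpha).
\]
\end{lemma}

\begin{proof}
An interior point is attained by a mixture giving positive weight to the i.i.d.\ process.
Its law of $d+1$ consecutive values is positive, and so defines a positive kernel with the same moments.
Apply the Pythagorean theorem of \cite{CCC}, in the form of \cite[Lemma 3]{Sei}, to the products $x_{d+1}x_{d+1-k}$ and the indicators of $m-1$ states.
The independence required there holds because $\C_d(r)$ has interior points and the marginal can be varied freely.
This gives a kernel $w_\alpha$ with those moments.

For any stationary process with marginal $r$ and autocorrelations $\rho$, we have $\E\log w_\alpha=\sigma^2\alpha\cdot\rho+\mathrm{const}$, where the constant does not depend on the process.
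This quantity is always at most $0$.
For the chain $w_\alpha$ itself, it is minus a conditional entropy and hence at least $-\log m$.
Subtracting gives the lower bound, and the upper bound is immediate.
\end{proof}

Below, a \emph{sampler} is a randomized algorithm that outputs $(x_0,\ldots,x_d)$ with total variation error at most $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.

\begin{corollary}
Let $r$ be as in Theorem~\ref{theorem:finite}.
\begin{enumerate}
\item[(a)] Computing $\rho(\alpha)$ to $b$ bits, for rational $\alpha$ and unary $b$, is PSPACE-hard.
\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, the stationary chain $w_\alpha$ has no sampler, even for integer $\alpha$ with $|\alpha_k|\leq d^{C}$, where $C=C(r)$.
\item[(c)] Consider any rule that assigns to each $\rho\in\mathbb{Q}^d$ a stationary process with marginal $r$, and that matches $\rho$ whenever $\rho$ is interior to $\C_d(r)$. Unless $\mathrm{NP}=\mathrm{RP}$, the rule has no sampler.
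\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lemma:markov}, $\alpha\cdot\rho(t\alpha)$ is within $(t\sigma^2)^{-1}\log m$ of $h_r(\alpha)$ for $t>0$.
With $t$ exponentially large, Theorem~\ref{theorem:finite} gives (a).

For (b), take $t$ to be a large constant integer and estimate $\rho(t\alpha)$ from polynomially many samples.
This solves problem (i) of Theorem~\ref{theorem:dichotomy} with high probability.
For (c), estimate the autocorrelations of the output within $d^{-C}/4$ in Euclidean norm, and accept if the estimate is within $d^{-C}/2$ of $\rho$.
This solves problem (ii) with high probability.
Since $r$ is not an arcsine mixture, either case gives $\mathrm{NP}\subset\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

Part (c) shows that the cost is not specific to Markov chains.
Under the stated assumption, every efficient construction with the exact marginal must miss some interior autocorrelations.

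\section{Discussion} \label{section:discussion}

\subsection{Sharper forms of the dichotomy}

Theorem~\ref{theorem:dichotomy} concerns inverse polynomial accuracy.
We do not know whether hardness persists when each autocorrelation is allowed a fixed error.
We also do not know whether the exact problem is PSPACE-hard for every marginal that is not an arcsine mixture.
The proof of Theorem~\ref{theorem:finite} needs a finite set of ladders, whereas the proof of Theorem~\ref{theorem:dichotomy} needs a polynomial period to separate the harmonics.

\subsection{Estimation from data}

Our results are worst-case statements about models specified through moments or parameters.
They do not exclude efficient estimation of $\alpha$ from an observed path, for example by the pseudo-likelihood of \cite{SS}.
They do show that knowing $\alpha$ is not enough, in general, to simulate the stationary chain or to compute its autocorrelations efficiently.

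\newpage
\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lemma:code}} \label{appendix:code}

Let $n=6M$.
Clauses $C_i$ and $C_{i'}$ share no variable if $|i-i'|\geq n$.
Put $\Sigma=\Z_n\times\{1,2,3\}$, and call the first coordinate the layer.
For $1\leq j<n$, let $E_j\subset\Sigma^2$ consist of the pairs $((i,a),(i+j,a'))$ such that literal $a$ of $C_i$ and literal $a'$ of $C_{i+j}$ are not negations of each other.
This condition depends on $i$ only modulo $n$.

Number the elements of $\Sigma$ from $1$ to $3n$.
Put $b=27n^2+1$ and $c(\sigma)=(3m+1)(\sigma+b\sigma^2+b^2\sigma^3)$.
If two sums of three values of $c$ differ by at most $3m$, they are equal.
The two triples then have the same first three power sums, and so agree as multisets.
Let $\Delta=m+\max c$, $L=4n\Delta$ and
\[
 A_j=\{jL+c(\tau)-c(\sigma)+e\mid(\sigma,\tau)\in E_j,\ e\in\Z,\ |e|\leq m\}.
\]

We first prove (b).
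A satisfiable formula has a periodic satisfying assignment: find two blocks with the same values and repeat the stretch between them.
Choose a true literal $a_i$ of $C_i$ periodically, with period $M$ in the ordinary case.
Then $P_i=iL+c((i\bmod n,a_i))$ has the required properties.

For (a), represent each difference $P_{i'}-P_i$, $0<i'-i<n$, by a pair $(\sigma,\tau)\in E_{i'-i}$, and put $v_{i,i'}=\mathbf{e}_\tau-\mathbf{e}_\sigma\in\Z^\Sigma$, where $\mathbf{e}_\sigma$ is a unit vector.
Each of these vectors has $\ell_1$-norm $2$.
The property of $c$ gives $v_{i,i'}+v_{i',i''}=v_{i,i''}$ whenever $i<i'<i''<i+n$.

Write $v_{i,i+1}=\mathbf{e}_{\tau_i}-\mathbf{e}_{\sigma_i}$.
Since $v_{i,i+2}$ has norm $2$, exactly one of $\tau_i=\sigma_{i+1}$ and $\sigma_i=\tau_{i+1}$ holds.
Suppose that the first holds at $i$ and the second at $i+1$.
Then
\[
 v_{i,i+3}=\mathbf{e}_{\tau_i}+\mathbf{e}_{\tau_{i+1}}-\mathbf{e}_{\sigma_i}-\mathbf{e}_{\sigma_{i+2}},
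\]
where the four terms have layers $\ell,\ell+1,\ell-1,\ell-1$ for some $\ell$.
Its norm is $4$, a contradiction.
The opposite change gives two positive terms in layer $\ell+1$ and negative terms in layers $\ell$ and $\ell-1$, and is also impossible.
So the same alternative holds for all $i$.

Replacing $P_i$ by $-P_{-i}$ if necessary, we may assume $\tau_i=\sigma_{i+1}$ for all $i$.
Then $v_{i,i+j}=\mathbf{e}_{\sigma_{i+j}}-\mathbf{e}_{\sigma_i}$, and hence $(\sigma_i,\sigma_{i+j})\in E_j$.
After a shift of indices, $\sigma_i$ has layer $i\bmod n$.
It selects a literal of $C_i$, and no two selected literals contradict each other.
The formula is therefore satisfiable. \qed

\section{Proof of Lemma~\ref{lemma:rays}} \label{appendix:rays}

Apply Lemma~\ref{lemma:code} with $m=1$ and put $N=nL+1$.
Let $\mathcal{U}$ be the set of $u\in\{1,\omega,\omega^2\}^{\Z_N}$ with $u_t/u_{t-1}\in\{1,\omega\}$ for all $t$.
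Extend $u$ periodically, and call $t\in\Z$ a jump if $u_t\neq u_{t-1}$.
With $\eta_t=y_t-y_{t-1}$ and sums over $t\in\Z_N$, define
\begin{align*}
 J_0(y)&=\sum_t\bigl(|y_t|^2-2\Re(e^{-\pi\im/3}y_t\bar y_{t-1})\bigr),\\
 J_1(y)&=\sum_t\bigl((L-\Delta)|\eta_t|^2-|y_{t+L-\Delta}-y_t|^2+3|y_t|^2-|y_{t+L+\Delta}-y_t|^2\bigr),\\
 J_2(y)&=\sum_{j=1}^{n-1}\ \sum_{s\in(\Z\cap I_j)\setminus A_j}\ \sum_t\Re(\omega^{-j}\eta_{t+s}\bar\eta_t).
\end{align*}

Let $u\in\mathcal{U}$, and let $\nu_t^\pm$ be the number of jumps in $(t,t+L\pm\Delta]$. Then
\[
 J_1(u)=3\sum_t\bigl(\nu_t^--1\{3\nmid\nu_t^-\}+1\{3\mid\nu_t^+\}\bigr).
\]
This is a nonnegative multiple of $3$, and it vanishes exactly when jumps exist and all gaps between consecutive jumps lie in $I_1$.
In that case two jumps at a distance in $I_j$, $j<n$, are $j$ apart in their natural order, so each nonzero term of $J_2(u)$ equals $3$.
Thus $J_2(u)=0$ if the jumps satisfy the hypothesis of Lemma~\ref{lemma:code}(a), and $J_2(u)\geq3$ otherwise.

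Let $J_3=\Lambda_1J_1+J_2$, where the integer $\Lambda_1\geq1$ is a polynomial upper bound for $|J_2|$ on $\mathcal{U}$.
If the formula is unsatisfiable, then $J_3\geq2$ on $\mathcal{U}$.
If it is satisfiable, place jumps at $P_i+\lfloor i/n\rfloor$, with $P_i$ from Lemma~\ref{lemma:code}(b).
This set has period $N$ and has $n$ points per period.
Since $3\mid n$, it defines $u\in\mathcal{U}$ with $J_3(u)=0$.

For $y_t=a_t\omega^{k_t}\in\mathcal{R}$, direct calculation gives
\[
 J_0(y)=\sum_t\Bigl(\tfrac12(a_t-a_{t-1})^2+3a_ta_{t-1}1\{k_t-k_{t-1}\equiv2\bmod3\}\Bigr).
\]
In particular $J_0=0$ on $\mathcal{U}$, so $J=\Lambda_2J_0+J_3$ satisfies (a) for any $\Lambda_2$.

For (b), normalize $\max_ta_t=1$.
If $J_0(y)\leq\delta^2$ with $\delta\leq1/(4N)$, then $a_t\geq1-2N\delta\geq1/2$ for all $t$, and no indicator above is nonzero.
Hence $y$ is uniformly within $2N\delta$ of an element of $\mathcal{U}$.
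For a suitable inverse polynomial $\delta$, this gives $J(y)\geq J_3(y)\geq1$.
If $J_0(y)>\delta^2$, then $J(y)\geq1$ for a suitable polynomial $\Lambda_2$.
In both cases $J(y)\geq\|y\|^2$.
The coefficients of $J$ are explicit and polynomially bounded, which provides $\Lambda$. \qed

\section{Proof of Lemma~\ref{lemma:lock}} \label{appendix:lock}

Write $F^\pm(s)=(F(s)\pm F(s+q/2))/2$ and $c_1=|c_1|e^{\im\phi}$, with $\phi=0$ if $c_1=0$.
Put $\theta_s=\phi+2\pi s/q$ and $g(s)=F^-(s)-2|c_1|\cos\theta_s$.
Then (\ref{eq:Q1}) becomes
\[
 Q_1(F)=\|g\|^2+\lambda\bigl(\|F^+\|^2+\|F^+-c_0\|^2\bigr),
\]
and $\|g\|$ is the distance from $F^-$ to the space of first harmonics.
For an $r$-array $F$, put $\delta=\E Q_1(F)-\mu(Q_1)+1/q$.
Steps 1--4 are valid for every $\lambda$, which is chosen in Step 5.

\medskip\noindent\emph{Step 1: dilation.}
For odd $l$, replacing $F(s)$ by $F(l^{-1}s)$ permutes the entries and changes $Q_1$ by $2|c_1|^2-2|c_l|^2$.
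Doing so whenever $|c_l|>|c_1|$ shows that
\begin{align}
 \E(|c_l|^2-|c_1|^2)_+\leq\E Q_1(F)-\mu(Q_1).
 \label{eq:dilation}
\end{align}

\medskip\noindent\emph{Step 2: resampling.}
Let $\psi$ be a nonconstant real trigonometric polynomial, and let $t>0$ satisfy $t\sup|\psi'|\leq1/2$.
Call $\psi$ \emph{admissible} if, for all such $t$, the variable $\cos\Theta$ has the law of some $R\cos U$ when $\Theta$ has density $(1+t\psi')/2\pi$ on the circle.
Here $U$ is uniform and independent of $R$, as before.
Put $B_\psi=q^{-1}\sum_sg(s)\psi(\theta_s)\sin\theta_s$.
We prove that
\begin{align}
 \E\bigl[|c_1|(B_\psi)_+\bigr]\leq C_\psi\sqrt\delta\qquad\text{for admissible }\psi.
 \label{eq:resample}
\end{align}

Fix a value of $F$.
Let $S$ be uniform on $\Z_q$, and let $V$ be uniform on $[\theta_S,\theta_S+2\pi/q)$ given $S$.
Then $V$ is uniform on the circle.
The solution $\Theta$ of $V=\Theta+t\psi(\Theta)$ has density $(1+t\psi')/2\pi$, and
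\[
 \cos\Theta=\cos\theta_S+t\psi(\theta_S)\sin\theta_S+O(t^2+1/q).
\]
On a larger probability space, we can write $2|c_1|\cos\Theta=R\cos U$ with $U$ uniform and independent of $R$.
Then $\E R^2\leq8|c_1|^2$ and
\begin{align}
 \E(F^-(S)-R\cos U)^2\leq\|g\|^2-4t|c_1|B_\psi+C_\psi(t^2+1/q)\|F\|^2.
 \label{eq:expand}
\end{align}
Replace $(S,U)$ by $(S+q/2,U+\pi)$ with probability $1/2$.
This preserves the laws of $S$ and of $(R,U)$ and the left side of (\ref{eq:expand}), and makes the joint law invariant under this replacement.

Now draw $R$.
For each $0\leq s<q/2$, draw $S_s$ from the conditional law of $S$ given $R$ and the event $2\pi s/q\leq U<2\pi(s+1)/q$.
Put $S_{s+q/2}=S_s+q/2$.
By the invariance, $S_s$ has the stated conditional law for every $s\in\Z_q$.
In particular, $S_s$ is uniform when $s$ is uniform.

Let $\tilde F(s)=F(S_s)$.
A uniformly chosen entry of $\tilde F$ has the same law as one of $F$, and $\tilde F^\pm(s)=F^\pm(S_s)$.
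Hence $\E\|\tilde F^+\|^2=\|F^+\|^2$ and
\[
 \E\|\tilde F^+-c_0(\tilde F)\|^2\leq\E\|\tilde F^+-c_0(F)\|^2=\|F^+-c_0(F)\|^2.
\]
Comparing $\tilde F^-$ with the first harmonic $R\cos(2\pi s/q)$ and using (\ref{eq:expand}), we get
\[
 \E Q_1(\tilde F)\leq Q_1(F)-4t|c_1|B_\psi+C_\psi(t^2+1/q)\|F\|^2.
\]
For a random $r$-array $F$, make this replacement on the event $B_\psi>0$.
The result is an $r$-array, so $4t\,\E[|c_1|(B_\psi)_+]\leq C_\psi(\delta+t^2)$.
Taking $t=\sqrt\delta$ proves (\ref{eq:resample}) for small $\delta$.
For other $\delta$ it holds because the left side is bounded.

\medskip\noindent\emph{Step 3: proof of (a).}
The functions $\pm\cos2k\theta$, $k\geq1$, are admissible, because an odd perturbation of the density does not change the law of $\cos\Theta$.

For $j\geq1$, the image of $\sin^{2j}\theta\,\mathrm{d}\theta$ under the cosine is proportional to $(1-x^2)^{j-1/2}\mathrm{d}x$.
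Up to a positive factor, this is the projection of the radial density $(1-|p|^2)^{j-1}$ on the unit disc.
That density is constant for $j=1$ and bounded for all $j$.
Write $\cos2k\theta=1+\sum_{j=1}^ka_j\sin^{2j}\theta$.
For $\psi=-\sin2\theta+\tau\sin2k\theta$, we have
\[
 1+t\psi'(\theta)=\bigl(1+t\psi'(0)\bigr)+t\Bigl(4\sin^2\theta+2k\tau\sum_{j=1}^ka_j\sin^{2j}\theta\Bigr).
\]
The first term is positive and corresponds to the uniform measure on the unit circle.
The second corresponds to a nonnegative radial density on the disc if $|\tau|$ is small enough in terms of $k$.
So $\psi$ is admissible for such $\tau$, including $\tau=0$.

Put $b_1=0$ and $b_l=c_le^{-\im l\phi}$ for odd $3\leq l<q/2$.
For $2k+1<q/2$, the product formulas give
\[
 B_{\sin2k\theta}=\tfrac12\Re(b_{2k-1}-b_{2k+1}),\qquad B_{\cos2k\theta}=\tfrac12\Im(b_{2k-1}-b_{2k+1}).
\]
Therefore (\ref{eq:resample}) yields
\begin{align}
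 \E\bigl[|c_1|\bigl((\Re b_3)_++|\Im b_3|\bigr)\bigr]&\leq C\sqrt\delta, \label{eq:third}\\
 \E\bigl[|c_1|\,|b_{2k+1}-b_{2k-1}|\bigr]&\leq C_k\bigl(\E|c_1c_3|+\sqrt\delta\bigr). \label{eq:higher}
\end{align}
The distance from $c_3$ to $K(c_1)$ equals the distance from $b_3$ to $[-|c_1|,0]$.
It is at most $|c_3|$, and at most $(\Re b_3)_++|\Im b_3|+(|c_3|-|c_1|)_+$.
Using $|c_3|\leq|c_1|+(|c_3|-|c_1|)_+$, we obtain
\[
 \dist(c_3,K(c_1))^2\leq|c_1|\bigl((\Re b_3)_++|\Im b_3|\bigr)+(|c_3|^2-|c_1|^2)_+.
\]
Part (a) follows from (\ref{eq:dilation}) and (\ref{eq:third}).

\medskip\noindent\emph{Step 4: the third harmonic controls the others.}
Fix $\lambda$, and suppose that $\E|c_3|^2\to0$ along a sequence of minimizers with $q\to\infty$.
We show that $\E\|g\|^2\to0$.
Here $\delta=1/q$, and (\ref{eq:dilation}) gives $|c_l|\leq|c_1|$ almost surely for odd $l$.
By (\ref{eq:higher}) and induction, $\E|c_l|^2\leq\E|c_1c_l|\to0$ for each fixed odd $l\geq3$.

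It remains to bound the high frequencies.
Suppose that $\cos\theta_s>\cos\theta_{s'}$ but $F^-(s)<F^-(s')$.
Exchange the entries of $F$ at $s$ and $s'$ and, unless $s'=s+q/2$, also those at $s+q/2$ and $s'+q/2$.
This permutes the entries of $F^\pm$ and increases $|c_1|$, so it decreases $Q_1$.
For a minimizer this situation therefore has probability zero.
Hence the upper level sets of $F^-$ are almost surely arcs of $\Z_q$.

The truncation of $F^-$ to $[-a,a]$ thus has total variation at most $4a$ around the cycle.
Its $l$-th Fourier coefficient is at most $a/|l|$ in modulus for $0<|l|\leq q/2$.
Consequently,
\[
 \E\sum_{l\text{ odd},\ k<|l|<q/2}|c_l|^2\leq\frac{4a^2}{k}+2\int(|x|-a)_+^2\,r(\mathrm{d}x),
\]
where the last term uses the convexity of $x\mapsto(|x|-a)_+^2$.
The right side is independent of $q$ and is made small by choosing $a$ and then $k$.
This proves $\E\|g\|^2\to0$.

\medskip\noindent\emph{Step 5: proof of (b).}
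Suppose that no $\lambda$ admits constants $\gamma$ and $q_0$ as in (b).
By Step 4, for each $\lambda$ there are $q\geq\lambda$ and a minimizer $F$ with $\E\|g\|^2\leq1/\lambda$.

Let $a_*$ be the minimum of $\E(X+X')^2/4$ over couplings $(X,X')$ of $r$ with itself.
For an optimal coupling, the array equal to $X$ on the first half of $\Z_q$ and to $X'$ on the second half shows that $\mu(Q_1)\leq1+\lambda a_*$.
On the other hand, $(F(S),F(S+q/2))$ is a coupling of $r$ with itself, so $\E\|F^+\|^2\geq a_*$.
It follows that
\[
 \E\|F^+-c_0\|^2\leq1/\lambda,\qquad \E c_0^2\leq a_*+1/\lambda.
\]
As $\lambda\to\infty$, the pair $(F(S),F(S+q/2))$ therefore differs by $o(1)$ in $L^2$ from
\[
 (c_0+2|c_1|\cos V,\ c_0-2|c_1|\cos V),
\]
where $V$, defined as in Step 2, is uniform and independent of $F$.

Along a subsequence, $(c_0,2|c_1|)$ converges in law to some $(\xi,R)$.
Then $(\xi+R\cos V,\ \xi-R\cos V)$, with $V$ independent of $(\xi,R)$, is a coupling of $r$ with itself, and $\E\xi^2\leq a_*$.
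It minimizes the covariance, so it is the countermonotone coupling, whose support contains at most one point of the diagonal.
But the support contains $(x,x)$ whenever $(x,y)$ is in the support of $(\xi,R)$.
Hence $\xi$ is constant, and it equals the mean $0$ of $r$.
Thus $r$ is the law of $R\cos V$, contrary to the hypothesis. \qed

\end{document}
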